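\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Gpr}{\mathbf{\Gamma}_{\mathrm{pr}}}
\newcommand{\Gobs}{\mathbf{\Gamma}_{\mathrm{obs}}}
\newcommand{\Geps}{\mathbf{\Gamma}_{\epsilon}}
\newcommand{\Gpos}{\mathbf{\Gamma}_{\mathrm{pos}}}
\newcommand{\hGpos}{\widehat{\mathbf{\Gamma}}_{\mathrm{pos}}}
\newcommand{\mpr}{\boldsymbol{\mu}_{\mathrm{pr}}}
\newcommand{\mpos}{\boldsymbol{\mu}_{\mathrm{pos}}}
\newcommand{\hmpos}{\widehat{\boldsymbol{\mu}}_{\mathrm{pos}}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
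\newcommand{\hF}{\widehat{\mathbf{F}}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\tC}{\widetilde{\mathbf{C}}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\res}{\boldsymbol{\rho}}
\newcommand{\hres}{\widehat{\boldsymbol{\rho}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ran}{ran}

\title{A short proof of the posterior error bounds for prior-driven balancing in linear Gaussian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the forward model of a Bayesian inverse problem by a cheaper one changes the posterior. For finite-dimensional linear Gaussian problems with nonsingular noise covariance, K\"onig and Lie bounded the change in the posterior covariance by the change in a square root of the prior-preconditioned Hessian. They did the same for the posterior mean when the prior mean lies in the range of the prior covariance. We obtain both bounds from one identity, for the inverse of a matrix that is the identity plus a skew-symmetric matrix. The proof needs no lemmas, and it gives constants that depend on neither forward model. We then deduce their bounds for prior-driven balanced truncation of stable minimal systems, and for its time-limited variant with observations inside the time horizon, keeping their time-sampling constant. The system-theoretic estimate needed for this step is proved in full.
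\end{abstract}

\section{Introduction}

In a linear Gaussian inverse problem, a parameter $\mb p$ with a Gaussian prior is inferred from data $\mb m=\mb G\mb p+\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is independent Gaussian noise. The posterior is again Gaussian. When the forward model $\mb G$ is expensive, it is replaced by an approximation $\hG$, and one wants to know how far the posterior mean and covariance move.

K\"onig and Lie \cite[Theorem 3.1]{KL} showed that both errors are controlled by $\mb G-\hG$, weighted by square roots of the noise precision and the prior covariance. The prior covariance may be singular, provided that, for the bound on the mean, its range contains the prior mean. They applied this to the inference of the initial state of a linear time-invariant (LTI) system, and obtained error bounds for prior-driven balanced truncation (PD-BT) and its time-limited variant (PD-TLBT) \cite[Theorems 4.1 and 4.2]{KL}. This paper gives a simpler route to these three theorems, under the same hypotheses.

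\subsection{Contributions}

Our main contribution is a short proof of the stability theorem. Let $\mb F$ be the weighted forward model. The proof in \cite{KL} splits the change in $\mb F^\top(\mb I+\mb F\mb F^\top)^{-1}\mb F$ into three terms, applies a perturbation theorem of Wedin \cite{Wedin} to one of them, and splits the resulting change in $\mb F\mb F^\top$ again. A second lemma and two pseudoinverse calculations then treat the mean. We observe instead that the mean and the covariance can both be read from the inverse of
\[
\mb M=\begin{bmatrix}\mb I&-\mb F^\top\\ \mb F&\mb I\end{bmatrix}.
\]
This matrix is affine in $\mb F$, and its inverse is a contraction because $\mb M-\mb I$ is skew-symmetric. Both bounds therefore follow from $\mb M^{-1}-\hM^{-1}=\hM^{-1}(\hM-\mb M)\mb M^{-1}$.

Second, the shorter argument gives more. The cubic term in the covariance constant of \cite{KL} disappears, and local Lipschitz stability becomes global. We also check that the particular constants of \cite{KL} are recovered.

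Third, our derivation of the balancing bounds is self-contained. The impulse response estimate that \cite{KL} quotes from the literature is verified here by differentiating one quadratic form.

\subsection{Related literature}

The closest work is \cite{KL}, and we know of no other proof of its theorems. Related bounds for likelihood-informed reduced models were given later in \cite{LSU}; in \cite[Proposition 2.5]{LSU} the constants again depend on both forward models. Discretization errors in Gaussian posteriors are studied in \cite{SW}, and local Lipschitz stability of general posteriors in \cite{Sprungk}.

Our tools are classical. Up to signs and ordering, $\mb M$ is the augmented matrix of damped least squares \cite{Bjorck,Saunders}. Changing the sign of a block row to make the symmetric part positive is a standard device for saddle point systems \cite{BGL}. In the spectral norm, our estimates are close relatives of the fact that the gap between the graphs of two bounded operators is at most the norm of their difference \cite[Chapter IV]{Kato}. The identity for a difference of inverses also underlies Wedin's inequality, so the simplification lies in the choice of the matrix to which it is applied.

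PD-BT was introduced in \cite{KQF}. The link \eqref{eq:link} between impulse responses and the prior-preconditioned Hessian is due to \cite{KL}, and we use it unchanged. The trace bound \eqref{eq:H2} is stated in \cite[Theorem 3.1]{BGM}, where it is attributed to Antoulas \cite{Antoulas}; our verification rearranges the usual calculation with the Gramian of the error system. The time-limited formula \eqref{eq:TL} follows \cite{RK}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:stab} states and discusses the stability theorem, Section~\ref{sec:BT} applies it to balancing, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:aux} proves the impulse response estimate. Appendix~\ref{app:proof}, which is independent of Appendix~\ref{app:aux}, proves the stability theorem.

\subsection{Notation}

For matrices, $\norm{\cdot}_p$ is the $p$-Schatten norm, $1\le p\le\infty$. Thus $\norm{\cdot}_\infty$ is the spectral norm, and it is bounded by the Frobenius norm $\norm{\cdot}_F=\norm{\cdot}_2$. We write $\langle\mb X,\mb Y\rangle=\tr[\mb X^\top\mb Y]$. For vectors, $\norm{\cdot}_2$ is the Euclidean norm. We use the standard facts $\norm{\mb X^\top}_p=\norm{\mb X}_p$ and $\norm{\mb X\mb Y\mb Z}_p\le\norm{\mb X}_\infty\norm{\mb Y}_p\norm{\mb Z}_\infty$.

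\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

\begin{assumption}\label{ass}
The data are $\mb m=\mb G\mb p+\boldsymbol\epsilon$ with $\mb G\in\R^{d_{\mathrm{obs}}\times d}$. The parameter $\mb p\sim\mathcal N(\mpr,\Gpr)$ and the noise $\boldsymbol\epsilon\sim\mathcal N(\mb 0,\Gobs)$ are independent, $\Gobs$ is positive definite, and $\Gpr=\mb L\mb L^\top$ for a matrix $\mb L\in\R^{d\times s}$ of any rank.
\end{assumption}

For given data $\mb m$, the posterior has covariance and mean
\begin{equation}\label{eq:post}
\begin{aligned}
\Gpos&=\Gpr-\Gpr\mb G^\top(\Gobs+\mb G\Gpr\mb G^\top)^{-1}\mb G\Gpr,\\
\mpos&=\mpr+\Gpos\mb G^\top\Gobs^{-1}(\mb m-\mb G\mpr).
\end{aligned}
\end{equation}
With $\mb L^\dagger$ the Moore--Penrose inverse, we set
\[
\mb F=\Gobs^{-1/2}\mb G\mb L,\qquad \mb R=(\mb I+\mb F^\top\mb F)^{-1},\qquad \mb z=\mb L^\dagger\mpr,\qquad \mb w=\Gobs^{-1/2}\mb m .
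\]
The matrix $\mb F^\top\mb F$ is the prior-preconditioned Hessian. If $\mpr\in\ran\mb L=\ran\Gpr$, then $\mpr=\mb L\mb z$. A hat indicates that $\mb G$ has been replaced by another matrix $\hG$ of the same size, and we write
\[
\mb E=\mb F-\hF=\Gobs^{-1/2}(\mb G-\hG)\mb L .
\]

\subsection{The smoothing problem for an LTI system}\label{sec:LTI}

Let $\dot{\mb x}=\mb A\mb x$ with $\mb x(0)=\mb p$ and $\mpr=\mb 0$. The output $\mb C\mb x$ is measured at times $0<t_1<\dots<t_n$, with independent centered Gaussian errors of positive definite covariance $\Geps$. Hence $\mb G$ has block rows $\mb Ce^{\mb At_k}$, and $\Gobs=\operatorname{diag}(\Geps,\dots,\Geps)$.

Two bases $\mb V_r,\mb W_r\in\R^{d\times r}$ define the reduced matrices $\mb A_r=\mb V_r^\top\mb A\mb W_r$, $\mb L_r=\mb V_r^\top\mb L$ and $\mb C_r=\mb C\mb W_r$. The reduced forward model $\hG$ has block rows $\mb C_re^{\mb A_rt_k}\mb V_r^\top$. The full and reduced prior-driven systems have impulse responses
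\[
\mb h(t)=\Geps^{-1/2}\mb Ce^{\mb At}\mb L,\qquad \mb h_r(t)=\Geps^{-1/2}\mb C_re^{\mb A_rt}\mb L_r .
\]
Throughout, $\kappa\ge0$ is any number such that
\begin{equation}\label{eq:kappa}
\sum_{k=1}^n\norm{\mb h(t_k)-\mb h_r(t_k)}_F^2\le\kappa\int_0^{t_n}\norm{\mb h-\mb h_r}_F^2\,\mathrm dt .
\end{equation}
A finite $\kappa$ exists: if the integral vanishes, then so does the sum, by continuity. The constant in \cite{KL} is chosen so that the $k$th summand is at most $\kappa$ times the integral over $[t_{k-1},t_k]$, where $t_0=0$, so it satisfies \eqref{eq:kappa}. Here, as there, $\kappa$ is defined through $\mb h-\mb h_r$ and is not estimated further.

\subsection{Prior-driven balancing}

The Gramians with horizon $\mathcal T$ are
\[
\mb P_{\mathcal T}=\int_0^{\mathcal T}e^{\mb At}\Gpr e^{\mb A^\top t}\,\mathrm dt,\qquad
\mb Q_{\mathcal T}=\int_0^{\mathcal T}e^{\mb A^\top t}\mb C^\top\Geps^{-1}\mb Ce^{\mb At}\,\mathrm dt .
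\]
PD-BT takes $\mathcal T=\infty$. It assumes that the system is \emph{stable}, meaning that all eigenvalues of $\mb A$ have negative real part, and \emph{minimal}, meaning that both Gramians are invertible. Balancing produces $\mb V,\mb W\in\R^{d\times d}$ with
\begin{equation}\label{eq:bal}
\mb V^\top\mb W=\mb I,\qquad \mb V^\top\mb P_\infty\mb V=\mb W^\top\mb Q_\infty\mb W=\Sig=\operatorname{diag}(\sigma_1,\dots,\sigma_d),
\end{equation}
where $\sigma_1\ge\dots\ge\sigma_d>0$ are the Hankel singular values. Splitting after $r$ columns gives $\mb V=[\mb V_r\ \ \bar{\mb V}]$, $\mb W=[\mb W_r\ \ \bar{\mb W}]$ and $\Sig=\operatorname{diag}(\Sig_r,\bar\Sig)$. We put $\bar{\mb L}=\bar{\mb V}^\top\mb L$ and $\bar{\mb A}=\mb V_r^\top\mb A\bar{\mb W}$. The following known estimate is proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:H2}
Apply PD-BT to a stable minimal system. Let $\mb S\in\R^{d\times r}$ solve
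\[
\mb W^\top\mb A^\top\mb V\mb S+\mb S\mb A_r+\mb W^\top\mb C^\top\Geps^{-1}\mb C_r=\mb 0,
\]
and let $\bar{\mb S}$ consist of its last $d-r$ rows. Then
\begin{equation}\label{eq:H2}
\int_0^\infty\norm{\mb h-\mb h_r}_F^2\,\mathrm dt\le\tau:=\tr\bigl[(\bar{\mb L}\bar{\mb L}^\top+2\bar{\mb S}\bar{\mb A})\bar\Sig\bigr].
\end{equation}
\end{proposition}

PD-TLBT builds $\mb V_r$ and $\mb W_r$ from the Gramians with a finite horizon $\mathcal T$, and does not require stability. Define
\[
\mb P^{\mathrm{red}}=\int_0^{\mathcal T}e^{\mb A_rt}\mb L_r\mb L_r^\top e^{\mb A_r^\top t}\,\mathrm dt,\qquad
\mb P^{\mathrm{mix}}=\int_0^{\mathcal T}e^{\mb At}\mb L\mb L_r^\top e^{\mb A_r^\top t}\,\mathrm dt .
\]
Integrating $\norm{\mb h-\mb h_r}_F^2=\tr[\mb h\mb h^\top+\mb h_r\mb h_r^\top-2\mb h\mb h_r^\top]$ gives, for any bases,
\begin{equation}\label{eq:TL}
\int_0^{\mathcal T}\norm{\mb h-\mb h_r}_F^2\,\mathrm dt=\tau_{\mathcal T}:=
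\tr\bigl[\Geps^{-1}(\mb C\mb P_{\mathcal T}\mb C^\top+\mb C_r\mb P^{\mathrm{red}}\mb C_r^\top-2\mb C\mb P^{\mathrm{mix}}\mb C_r^\top)\bigr].
\end{equation}

\section{Global Lipschitz stability of Gaussian posteriors}\label{sec:stab}

Theorem 3.1 of \cite{KL} asserts the two inequalities below for some finite positive constants, which may depend on $\mb G$ and $\hG$. It is therefore contained in the following statement.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\hG\in\R^{d_{\mathrm{obs}}\times d}$, and let $1\le p\le\infty$. Then
\begin{equation}\label{eq:cov}
\norm{\Gpos-\hGpos}_p\le C\norm{\mb E}_p,\qquad
C:=\norm{\mb L}_\infty^2\bigl(\norm{\mb F\mb R}_\infty+\norm{\hF\hR}_\infty\bigr)\le\norm{\Gpr}_\infty .
\end{equation}
If also $\mpr\in\ran\mb L$, then
\begin{equation}\label{eq:mean}
\norm{\mpos-\hmpos}_2\le C'\norm{\mb E}_\infty,\qquad
C':=\norm{\mb L}_\infty\bigl(\norm{\mb z}_2^2+\norm{\mb w}_2^2\bigr)^{1/2}.
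\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Neither $\norm{\Gpr}_\infty$ nor $C'$ involves a forward model, so both are available before any reduced model is built.

In terms of the residuals $\res=\mb w-\mb F\mb z$ and $\hres=\mb w-\hF\mb z$, the constants produced by the proof in \cite[Appendix B]{KL} are
\begin{align*}
C_*&=C+\norm{\mb L}_\infty^2\norm{\mb F}_\infty\norm{\hF}_\infty\bigl(\norm{\mb F}_\infty+\norm{\hF}_\infty\bigr),\\
C_*'&=C_*\norm{\mb G^\top\Gobs^{-1/2}\res}_2+\norm{\hGpos\mb G^\top\Gobs^{-1/2}}_\infty\norm{\mb z}_2+\norm{\hGpos(\mb L^\dagger)^\top}_\infty\norm{\hres}_2 .
\end{align*}
We always have $C\le C_*$, but $C'_*$ can be smaller than $C'$, for instance when both residuals vanish. To show that nothing is lost, we also verify the following in Appendix~\ref{app:proof}.

\begin{corollary}\label{cor}
Under the respective hypotheses of Theorem~\ref{thm:main}, the error bounds in \eqref{eq:cov} and \eqref{eq:mean} also hold with the factors $C_*$ and $C_*'$.
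\end{corollary}

The next two remarks concern sharpness and are not used later.

\begin{remark}
Neither $C$ nor $C'$ can be multiplied by an absolute factor less than one. Take $\mb L=\mb I$ and $\Gobs=1$, and let $\theta\downarrow0$. For $\mb G=[1\ \ 0]$ and $\hG=[\cos\theta\ \ \sin\theta]$, we have $C=1$, $\norm{\Gpos-\hGpos}_1=\sin\theta$ and $\norm{\mb E}_1=2\sin(\theta/2)$. For the scalar problem with $\mb G=0$, $\hG=\theta$, $\mpr=0$ and $\mb m=1$, we have $C'=1$, and the means differ by $\theta/(1+\theta^2)$.
\end{remark}

\begin{remark}
It is conjectured in \cite{KL} that a bound of the form \eqref{eq:mean} requires $\mpr\in\ran\mb L$. This is true if $\mb F\ne\mb 0$ and the bound is to hold for every $\hG$, even with a constant depending on $\hG$. Indeed, suppose $\mpr\notin\ran\mb L$. Choose $\mb v$ with $\mb L^\top\mb v=\mb 0$ and $\mb v^\top\mpr=1$, and choose $\mb a$ with $\mb F^\top\mb a\neq\mb 0$. For $\hG=\mb G+\Gobs^{1/2}\mb a\mb v^\top$ we have $\mb E=\mb 0$, so $\hGpos=\Gpos=\mb L\mb R\mb L^\top$ by \eqref{eq:white}. Now \eqref{eq:post} gives $\mpos-\hmpos=\mb L\mb R\mb F^\top\mb a$. This vector is nonzero, since $\mb a^\top\Gobs^{-1/2}\mb G$ maps it to $\mb a^\top\mb F\mb R\mb F^\top\mb a>0$.
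\end{remark}

\section{Posterior error bounds for PD-BT and PD-TLBT}\label{sec:BT}

In the smoothing problem of Section~\ref{sec:LTI}, the $k$th block row of $\mb E$ is
\[
\Geps^{-1/2}\bigl(\mb Ce^{\mb At_k}-\mb C_re^{\mb A_rt_k}\mb V_r^\top\bigr)\mb L=\mb h(t_k)-\mb h_r(t_k),
\]
as observed in \cite{KL}. By \eqref{eq:kappa},
\begin{equation}\label{eq:link}
\norm{\mb E}_\infty^2\le\norm{\mb E}_F^2\le\kappa\int_0^{t_n}\norm{\mb h-\mb h_r}_F^2\,\mathrm dt .
\end{equation}
Since $\mpr=\mb 0$, both parts of Theorem~\ref{thm:main} apply, with $C\le\norm{\Gpr}_\infty$ and $C'=\norm{\mb L}_\infty\norm{\Gobs^{-1/2}\mb m}_2$.

\begin{theorem}[PD-BT]\label{thm:BT}
In the smoothing problem, let the prior-driven system be stable and minimal, and let $\hG$ be obtained by PD-BT. With $\kappa$ as in \eqref{eq:kappa} and $\tau$ as in \eqref{eq:H2},
\[
\norm{\Gpos-\hGpos}_F\le C\sqrt{\kappa\tau},\qquad \norm{\mpos-\hmpos}_2\le C'\sqrt{\kappa\tau}.
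\]
The same holds with $C_*,C_*'$ in place of $C,C'$.
\end{theorem}

\begin{proof}
By \eqref{eq:link} and \eqref{eq:H2}, $\norm{\mb E}_\infty\le\norm{\mb E}_F\le\sqrt{\kappa\tau}$. Apply Theorem~\ref{thm:main}, or Corollary~\ref{cor}, with $p=2$.
\end{proof}

\begin{theorem}[PD-TLBT]\label{thm:TLBT}
In the smoothing problem, let $\mb A$ be arbitrary, and let $\hG$ be obtained by PD-TLBT with $t_n\le\mathcal T<\infty$. Then the conclusions of Theorem~\ref{thm:BT} hold with $\tau_{\mathcal T}$ from \eqref{eq:TL} in place of $\tau$.
\end{theorem}

\begin{proof}
Use \eqref{eq:TL} instead of \eqref{eq:H2} in the preceding proof.
\end{proof}

With the constants $C_*$ and $C_*'$, these are Theorems 4.1 and 4.2 of \cite{KL}.

\section{Conclusion}\label{sec:concl}

The stability theorem of \cite{KL} follows from one identity for an augmented matrix whose inverse is a contraction. Under the same hypotheses, the Lipschitz constants can be taken to depend only on the prior, the noise and the data. In the resulting bounds for balancing, the reduced model enters only through a trace and the sampling constant $\kappa$. We have not addressed how to estimate $\kappa$ without reference to the reduced model.

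\appendix
\section{An auxiliary result}\label{app:aux}

Proposition~\ref{prop:H2} is needed only for Theorem~\ref{thm:BT}. Its proof requires neither $\sigma_r>\sigma_{r+1}$ nor stability of $\mb A_r$.

\begin{proof}[Proof of Proposition~\ref{prop:H2}]
Put $\tA=\mb V^\top\mb A\mb W$, $\mb B=\mb V^\top\mb L$ and $\tC=\Geps^{-1/2}\mb C\mb W$. Let $\mb J$ consist of the first $r$ columns of the $d\times d$ identity, so that $\mb J^\top\tA=[\mb A_r\ \ \bar{\mb A}]$ and $\Sig\mb J=\mb J\Sig_r$. Integrating the derivatives of the integrands of $\mb P_\infty$ and $\mb Q_\infty$, and using \eqref{eq:bal}, gives the Lyapunov equations
\begin{equation}\label{eq:lyap}
\tA\Sig+\Sig\tA^\top=-\mb B\mb B^\top,\qquad \tA^\top\Sig+\Sig\tA=-\tC^\top\tC .
\end{equation}
The equation for $\mb S$ and the leading block of the second Lyapunov equation read
\begin{equation}\label{eq:sylv}
\tA^\top\mb S+\mb S\mb A_r=-\tC^\top\tC\mb J,\qquad \mb A_r^\top\Sig_r+\Sig_r\mb A_r=-\mb J^\top\tC^\top\tC\mb J .
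\end{equation}

Let $\mb X(t)=e^{\tA t}\mb B$ and $\mb Y(t)=e^{\mb A_rt}\mb J^\top\mb B$, so that $\mb h=\tC\mb X$ and $\mb h_r=\tC\mb J\mb Y$. Consider
\[
\varphi=\langle\mb X,\Sig\mb X\rangle-2\langle\mb X,\mb S\mb Y\rangle+\langle\mb Y,\Sig_r\mb Y\rangle .
\]
By \eqref{eq:lyap} and \eqref{eq:sylv}, the three inner products have derivatives $-\norm{\mb h}_F^2$, $-\langle\mb h,\mb h_r\rangle$ and $-\norm{\mb h_r}_F^2$. Thus $\varphi'=-\norm{\mb h-\mb h_r}_F^2$. The third inner product is nonincreasing and $\Sig_r$ is positive definite, so $\mb Y$ is bounded. By stability, $\mb X(t)\to\mb 0$. Hence $\liminf_{t\to\infty}\varphi(t)\ge0$, and the integral in \eqref{eq:H2} is at most $\varphi(0)$.

To evaluate $\varphi(0)$, put $\mb D=\mb S-\mb J\Sig_r$, whose last $d-r$ rows form $\bar{\mb S}$. Then
\[
\varphi(0)=\tr[\bar{\mb L}\bar{\mb L}^\top\bar\Sig]-2\tr[\mb J^\top\mb B\mb B^\top\mb D].
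\]
Multiplying the first equation in \eqref{eq:sylv} by $\mb J^\top$ and subtracting the second gives $\mb J^\top\tA^\top\mb D=-\mb J^\top\mb D\mb A_r$. With the first equation in \eqref{eq:lyap}, this yields
\begin{align*}
-\tr[\mb J^\top\mb B\mb B^\top\mb D]
&=\tr[\mb J^\top\tA\Sig\mb D]+\tr[\Sig_r\mb J^\top\tA^\top\mb D]\\
&=\tr[\mb A_r\Sig_r\mb J^\top\mb D+\bar{\mb A}\bar\Sig\bar{\mb S}]-\tr[\Sig_r\mb J^\top\mb D\mb A_r]
=\tr[\bar{\mb S}\bar{\mb A}\bar\Sig].
\end{align*}
Therefore $\varphi(0)=\tau$.
\end{proof}

\section{Proof of the stability bounds}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Gobs+\mb G\Gpr\mb G^\top=\Gobs^{1/2}(\mb I+\mb F\mb F^\top)\Gobs^{1/2}$ and $\mb F^\top(\mb I+\mb F\mb F^\top)^{-1}=\mb R\mb F^\top$, the formulas \eqref{eq:post} become
\begin{equation}\label{eq:white}
\begin{aligned}
\Gpos&=\mb L(\mb I-\mb R\mb F^\top\mb F)\mb L^\top=\mb L\mb R\mb L^\top,\\
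\mpos&=\mb L\mb z+\mb L\mb R\mb F^\top(\mb w-\mb F\mb z)=\mb L(\mb R\mb z+\mb R\mb F^\top\mb w),
\end{aligned}
\end{equation}
where only the second line uses $\mpr=\mb L\mb z$. Multiplication shows that
\[
\mb M=\begin{bmatrix}\mb I&-\mb F^\top\\ \mb F&\mb I\end{bmatrix}
\qquad\text{has the inverse}\qquad
\mb M^{-1}=\begin{bmatrix}\mb R&\mb R\mb F^\top\\ -\mb F\mb R&\mb I-\mb F\mb R\mb F^\top\end{bmatrix}.
\]
As $\mb M-\mb I$ is skew-symmetric, $\norm{\mb M\mb v}_2^2=\norm{\mb v}_2^2+\norm{(\mb M-\mb I)\mb v}_2^2$ for all $\mb v$. Hence $\norm{\mb R}_\infty\le\norm{\mb M^{-1}}_\infty\le1$. The same statements hold with hats, and
\begin{equation}\label{eq:key}
\mb M^{-1}-\hM^{-1}=\hM^{-1}(\hM-\mb M)\mb M^{-1}
=\hM^{-1}\begin{bmatrix}\mb 0&\mb E^\top\\ -\mb E&\mb 0\end{bmatrix}\mb M^{-1}.
\end{equation}

The middle factor on the right has spectral norm $\norm{\mb E}_\infty$, so $\norm{\mb M^{-1}-\hM^{-1}}_\infty\le\norm{\mb E}_\infty$. This proves \eqref{eq:mean}, because by \eqref{eq:white},
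\[
\mpos-\hmpos=\begin{bmatrix}\mb L&\mb 0\end{bmatrix}\bigl(\mb M^{-1}-\hM^{-1}\bigr)\begin{bmatrix}\mb z\\ \mb w\end{bmatrix}.
\]

The upper left block of \eqref{eq:key} is
\[
\mb R-\hR=-\hR\,\mb E^\top(\mb F\mb R)-(\hF\hR)^\top\mb E\,\mb R .
\]
Multiplying by $\mb L$ on the left and $\mb L^\top$ on the right and taking norms gives $\norm{\Gpos-\hGpos}_p\le C\norm{\mb E}_p$. Finally, the singular values of $\mb F\mb R$ and $\hF\hR$ have the form $\sigma/(1+\sigma^2)\le\frac12$, so $C\le\norm{\mb L}_\infty^2=\norm{\Gpr}_\infty$.
\end{proof}

The three terms of $C_*'$ come from the way the error is split in \cite{KL}. To match that constant we use the same splitting, which takes one line in the present variables.

\begin{proof}[Proof of Corollary~\ref{cor}]
The covariance bound follows from $C\le C_*$. By \eqref{eq:white} and $\res=\hres-\mb E\mb z$,
\begin{align*}
\mpos-\hmpos&=\mb L\bigl(\mb R\mb F^\top\res-\hR\hF^\top\hres\bigr)
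=\mb L(\mb R-\hR)\mb F^\top\res-\mb L\hR\mb F^\top\mb E\mb z+\mb L\hR\mb E^\top\hres\\
&=(\Gpos-\hGpos)\mb G^\top\Gobs^{-1/2}\res-\hGpos\mb G^\top\Gobs^{-1/2}\mb E\mb z+\hGpos(\mb L^\dagger)^\top\mb E^\top\hres,
\end{align*}
where the last term uses $\mb E\mb L^\dagger\mb L=\mb E$. Taking norms and applying \eqref{eq:cov} with $p=\infty$ gives $\norm{\mpos-\hmpos}_2\le C_*'\norm{\mb E}_\infty$.
\end{proof}

\end{document}
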